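# The Worst-Case Loss of Threshold Policies in Sequential Search with Complement-Free Values

Claude

*Autonomous unpublished manuscript*

A decision maker (DM) selects up to $H$ of $N$ sequentially encountered options, paying to learn each option's $K$ independent attributes in a fixed order. Lim, Bearden, and Smith showed that thresholds on an option's conditional expected value are optimal for a class of value functions that includes additive ones. We determine how far this result extends to nonnegative value functions that are monotone and subadditive across attributes. Assume that selection without inspection is free, that status quo rewards are nonnegative, and that $N\ge 3H$. Then the worst-case ratio of the optimal payoff to the best threshold payoff is $\Lambda\pm O(\ln(2+\Lambda))$, where $\Lambda=\min\{K,\log_\varphi\ln(N/H)\}$ and $\varphi$ is the golden ratio. The lower bound holds already for the maximum of two linear functions. A second example extends it to every policy that sees an option only through its conditional expected values. The upper bound is achieved by inspecting each option in a single batch. Without subadditivity, the ratio has order $N/H$ once $K\ge3$.

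*Key words:* multiattribute search; threshold policies; subadditive value functions; worst-case analysis

## 1. Introduction

In this paper, we ask how much a DM loses by summarizing all that she has learned about an option in one number, its expected value. Consider a firm that can place an applicant in either of two posts. Nearly anyone can fill the first post adequately, and a short interview shows how well. The second post is more valuable to an applicant who has several rare skills, each verified by its own costly test. An applicant who passes one test is worth testing further. Yet her expected value has hardly moved, because she will most likely end up in the first post anyway. A recruiter who applies cutoffs to expected values cannot tell her apart from an applicant who failed the test and interviewed slightly better.

Search with costly evaluation of each option goes back to MacQueen (1964) and Lippman and McCardle (1991). Lim et al. (2006) formulated the Sequential Multi-Attribute Option Search Problem (SMOSP) and a Threshold Policy (TP) for it. After each attribute, the TP rejects the option, inspects further, or selects the option, according to whether its expected value is low, intermediate, or high. They proved that a TP is optimal for *expectation-monotonic* value functions, for which a common next observation preserves the ranking of two histories by expected value. They also showed by example that a TP can be suboptimal for other functions. (We follow their working paper. The journal version states optimality for separable functions.) Bearden and Connolly (2007) studied such search experimentally, and Klabjan et al. (2014) studied which attributes of a single object to discover.

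A second literature builds on Weitzman (1979). Gupta et al. (2019) and Vu et al. (2026) give optimal index rules for options that are inspected in stages. Chawla et al. (2024) and Bowers et al. (2025) obtain constant-factor guarantees for committing and online policies in more general inspection processes. Those policies may use the full state of an option, so their guarantees do not apply to policies that retain only its mean. We know of no published approximation ratio for TPs on a general class of nonadditive functions.

We find this ratio, with its leading constant, for monotone subadditive functions, the complement-free class of Lehmann et al. (2006). We assume that selection without inspection is free and that status quo rewards are nonnegative. For $H=1$ and sufficiently many attributes, the ratio is

$$(1+o(1))\log_\varphi\ln N\approx 2.078\,\ln\ln N .$$

Thus the optimality theorem does not extend to this class even up to a constant factor, although the loss grows very slowly. To first order, the worst case is the same for single-batch inspection and for arbitrary use of the history of expected values.

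The upper bound rests on an inequality that compares a stopped process with an independent copy. Its closest antecedent is Klass (1988), whose inequality for stopped sums has a large multiplicative constant. Here payoffs are differences of rewards and costs, so we need the constant to be exactly one, and we obtain this by shifting a threshold. We also use three known devices: restarting at first-passage times (Hoffmann-Jørgensen 1974), the price argument for prophet inequalities (Samuel-Cahn 1984, Kleinberg and Weinberg 2012), and masking by Laplace noise (Dwork et al. 2006).

Section 2 states the problem and the main result. Section 3 constructs the lower-bound examples, and Section 4 proves the matching upper bound. Section 5 concludes, and the Appendix proves the stopping inequality.

## 2. Search Problem and Main Result

### 2.1. SMOSP Problem Statement

Option $n\in\{1,\dots,N\}$ has attributes $X_{n,1},\dots,X_{n,K}$ and value $f(X_n)\ge0$, with finite mean $\mu_n$. All attributes of all options are independent, with known distributions. The DM learns an option's attributes in order, paying $c_{n,k}\ge0$ for the $k$th. At any point she may select the option or reject it permanently. She selects at most $H$ options, and receives a status quo reward $v^h_{N+1}$ if she selects $h$. Her payoff is the total value selected, plus this reward, minus inspection costs. We write $V^*$ for the optimal expected payoff, and put

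$$M_{n,k}=E[f(X_n)\mid X_{n,1},\dots,X_{n,k}],\qquad C_{n,k}=c_{n,1}+\dots+c_{n,k}.$$

Throughout, we assume that $v^h_{N+1}\ge0$ and that selecting an uninspected option is free. The latter is the case $c_{n,0}=0$ of Lim et al., as in their Example 2.

Each attribute's sample space has a baseline element $0$. For $A\subseteq\{1,\dots,K\}$, let $x_A$ be $x$ with the coordinates outside $A$ set to $0$. We call $f$ *complement-free* if, for all $x$, $A$, and $B$,

$$f(x_A)\le f(x_{A\cup B})\le f(x_A)+f(x_B).$$

Examples include nonnegative monotone submodular functions, monotone norms, and maxima of nonnegative additive functions.

### 2.2. Policy Classes

We consider three nested classes of policies.

- **Batch policy.** For each $n$, fix a depth $k_n\in\{0,\dots,K\}$ and a price $u_n\in[-\infty,\infty]$. While fewer than $H$ options have been selected, inspect $k_n$ attributes of option $n$ and select it if and only if $M_{n,k_n}\ge u_n$.
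- **Threshold Policy.** Fix thresholds $\beta^h_{n,k}\le\alpha^h_{n,k}$ in $[-\infty,\infty]$ for $0\le k\le K$, with equality at $k=K$. Given $h$ selections and $k$ inspected attributes, reject if $M_{n,k}<\beta^h_{n,k}$, select if $M_{n,k}\ge\alpha^h_{n,k}$, and otherwise inspect further.
- **Mean-based policy.** The action after $k$ attributes is any measurable function of $M_{n,0},\dots,M_{n,k}$, of the observations on earlier options, and of independent randomization.

Let $V_B\le V_T\le V_M$ be the suprema of expected payoffs over these classes. For given $N$, $H$, and $K$, let $\rho_B\ge\rho_T\ge\rho_M\ge 1$ be the suprema of $V^*/V_B$, $V^*/V_T$, and $V^*/V_M$ over complement-free instances with $V^*>0$. Put

$$\varphi=\frac{1+\sqrt5}{2},\qquad L=\ln\frac NH,\qquad \Lambda=\min\{K,\log_\varphi L\}.$$

**Proposition 1.** *Under the assumptions of Section 2.1, for all $K\ge1$ and $N\ge3H$,*

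$$\Lambda-2\log_2(\Lambda+5)-8\;\le\;\rho_M\;\le\;\rho_T\;\le\;\rho_B\;\le\;\Lambda+20\log_2(\Lambda+5)+36 .$$

*For $\rho_T$, the lower bound holds even with identically distributed options, real nonnegative attributes, and $f$ equal to the maximum of two linear functions with coefficients in $\{0,1\}$.*

**Proof.** See Section 4. □

The next example shows that subadditivity cannot be dropped.

**Example 1.** For any $f\ge0$, we have $V^*\le\sum_n\mu_n+\max_hv^h_{N+1}\le(N/H+1)V_B$. Indeed, a batch policy can select without inspection either the $H$ options with the largest means or any $h$ options.

The order $N/H$ is attained by the monotone function $f=x_1+x_2x_3$ with zero status quo rewards. Let $X_1$ and $X_2$ be Bernoulli with means $1/2$ and $1/4$. Let $X_3=N$ with probability $1/N$, and $X_3=0$ otherwise. The costs are $1/16$, $0$, and $1/2$.

Suppose that the DM inspects two attributes, inspects the third if $X_2=1$, and selects if $X_2X_3=N$. She gains at least $1/16$ per option examined, and examines each option with probability at least $3/4$. Hence $V^*\ge3N/64$.

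Now let a TP select a given option with probability $a$, and let $I$ be the event that it inspects $X_3$. If it inspects nothing, it gains at most $a$. Otherwise it gains at most

$$2a+\tfrac12\Pr[I,X_2=1]-\tfrac12\Pr[I,X_2=0]-\tfrac1{16}.$$

If it does not inspect $X_3$ at $(x_1,x_2)=(0,1)$, this is at most $2a$. If it does, then it does not reject $x_1=1$ after the first attribute. In that case it either selects at $x_1=1$, so that $a\ge1/2$, or it also inspects $X_3$ at $(1,0)$, which has the same expected value as $(0,1)$ and probability $3/8$. The gain is at most $3a$ in every case. Thus $V_T\le3H$, and $V^*/V_T\ge N/(64H)$. □

## 3. Special Case: Tests with Fibonacci Pass Rates

In this section, options are identically distributed and status quo rewards are zero. We omit the subscript $n$ and write $D=N/H=e^L$. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. Assume that $L\ge4$ and that the integer $m\ge2$ satisfies

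$$6F_{m+2}\ln L\le L. \tag{1}$$

In particular, $m\le L$. Put $\varepsilon=L^{-6}$ and $s=m\varepsilon$.

Each option has $m$ independent tests $Z_1,\dots,Z_m\in\{0,1\}$. Test $j$ is passed with probability $p_j$ and costs $c_j$, where

$$p_j=\varepsilon^{F_{m+1-j}},\qquad P_j=p_jp_{j+1}\cdots p_m=\varepsilon^{F_{m+3-j}-1},\qquad c_j=P_j/m .$$

The $p_j$ are nondecreasing, $\sum_jp_j\le s$, and $\sum_jc_j\le\varepsilon$. The Fibonacci exponents give

$$p_{j-1}p_j=\varepsilon P_j\qquad(2\le j\le m). \tag{2}$$

The costs are low enough that screening for $m$ passes is profitable. By (2), however, a DM who cannot detect the first pass cannot afford to find even two. We hide the first pass in two ways. In both, the noise variables are independent of each other and of the tests.

**Instance A.** The attributes are $U,Z_1,\dots,Z_m$, in this order. Attribute $U$ is free, and $U-1$ is exponential with mean $s$. The value is

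$$f=\max\{U,\;Z_1+\dots+Z_m\}.$$

**Instance B.** Attribute $j$ is the pair $(U_j,Z_j)$, with baseline $(0,0)$ and cost $c_j$. Here $U_j=\sigma(L+\xi_j)^+$, where $\sigma=ms$ and $\xi_j$ has density $e^{-|x|}/2$. The value is

$$f=U_1+\dots+U_m+\max\{1,\;Z_1+\dots+Z_m\}.$$

Both functions are complement-free. With $G=U$ in Instance A and $G=1+\sum_jU_j$ in Instance B, both satisfy

$$\sum_jZ_j\le f\le G+\Big(\sum_jZ_j-1\Big)^+ . \tag{3}$$

Fix a rule for handling one option. Let $a$ be its selection probability, and let $q_j$ be the probability that it inspects $Z_j$. Let $q_{j|i}$ be the probability that it inspects $Z_j$, given that $Z_i$ is the only pass among $Z_1,\dots,Z_{j-1}$. Put $\bar q_j=\max_{1\le i<j}q_{j|i}$ and $\bar q_1=0$.

**Lemma 1.** *The following hold in both instances.*

*i) $V^*\ge(m-2)H$.*

*ii) The expected gain from one option, net of costs, is at most*

$$E[G;\text{ select}]+sa+\sum_jc_j\,(m^3\varepsilon\,\bar q_j-q_j).$$

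**Proof.** For (i), reject an option at its first failed test, and select it if it passes all $m$. Per option examined, the selection probability is $P_1$, the expected reward is at least $mP_1$, and the expected cost is $\sum_jp_1\cdots p_{j-1}c_j=P_1$. The payoff is therefore at least $m-1$ times the expected number of selections.

By (1), $\varepsilon^{F_{m+2}}\ge1/D$, so $\lfloor D\rfloor P_1\ge1/(2\varepsilon)\ge m$. Each of $H$ disjoint groups of $\lfloor D\rfloor$ options thus contains an option that passes every test with probability at least $1-e^{-m}\ge1-1/m$. Hence $V^*\ge(m-1)(1-1/m)H\ge(m-2)H$.

For (ii), let $\mathcal E$ be the event that at least two passes are observed. By (3), $f$ is at most $G+m\mathbf 1_{\mathcal E}$ plus the sum of the uninspected tests. That sum contributes at most $sa$ to the expected reward. Splitting $\mathcal E$ by the positions of the first two passes and using (2), we obtain

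$$\Pr[\mathcal E]\le\sum_{j\ge2}\sum_{i<j}p_ip_j\,q_{j|i}\le m\varepsilon\sum_jP_j\bar q_j=m^2\varepsilon\sum_jc_j\bar q_j .$$

Subtracting the expected cost $\sum_jc_jq_j$ proves (ii). □

**Proposition 2.** *Suppose that $L\ge4$, $m\ge2$, and (1) holds. Then $V^*/V_T\ge m-3$ in Instance A, and $V^*/V_M\ge m-3$ in Instance B.*

**Proof.** It suffices to bound the restricted payoff by $(1+1/m)H$, because $(m-2)/(1+1/m)\ge m-3$. We condition on the history before each option and apply Lemma 1(ii). When we sum over options, the selection probabilities total at most $H$, and the terms $1/D$ total $H$.

*Instance A.* Suppose that the TP inspects $U$. Let $M_l$ be the expected value after $U,Z_1,\dots,Z_l$ are known, and let $\beta_l$ be the corresponding rejection threshold. We always have $M_l\ge U$. If at most one pass has been seen, then (3) gives $M_l\le U+s$.

Put $b_j=\max_{0\le l<j}\beta_l$. A history with only one pass can reach test $j$ only if $U\ge b_j-s$. Conversely, if $U\ge b_j$, then the option is not rejected before test $j$, so it is either selected earlier or given that test. The exponential tail of $U$ now yields

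$$\bar q_j\le\Pr[U\ge b_j-s]\le e\Pr[U\ge b_j]\le e\,(a+q_j).$$

The bound $\bar q_j\le e(a+q_j)$ also holds if $U$ is not inspected, since then $\bar q_j=0$.

As $em^3\varepsilon\le1$, the sum in Lemma 1(ii) is at most $\varepsilon a$. Moreover,

$$E[U;\text{ select}]\le(1+sL)a+E(U-1-sL)^+=(1+sL)a+s/D .$$

Summing over options gives $V_T\le H(1+m\varepsilon(L+3))\le H(1+1/m)$.

*Instance B.* Let $\psi_k=E[\max\{1,\sum_jZ_j\}\mid Z_1,\dots,Z_k]$. A mean-based rule observes only the increments

$$M_k-M_{k-1}=U_k-EU_k+\psi_k-\psi_{k-1}.$$

Compare two outcomes of the first $j-1$ tests: a single pass at $i$, and no pass. For each $k<j$, both values of $\psi_k$ lie in $[1,1+s]$, and the first is at least the second. The two values of $\psi_k-\psi_{k-1}$ therefore differ by at most $s$.

Replace each $U_k$ in the increments by $\sigma(L+\xi_k)$, leaving the constants $EU_k$ unchanged. This changes the observations with probability at most $m/(2D)$, whatever the test outcomes. After the replacement, the increments under either outcome are independent Laplace variables of scale $\sigma$. The two vectors of centers differ by at most $ms=\sigma$ in $\ell_1$ norm, so the joint densities differ by a factor of at most $e$.

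Let $q_{j|0}$ be the probability of inspecting $Z_j$ given no earlier pass. Since $q_j\ge(1-s)q_{j|0}\ge q_{j|0}/2$, we have

$$\bar q_j\le e\,q_{j|0}+(e+1)\frac{m}{2D}\le2e\,q_j+\frac{2m}{D}.$$

As $2em^3\varepsilon\le1$, the sum in Lemma 1(ii) is at most $2m^4\varepsilon^2/D\le\varepsilon/D$. Also, $U_j\le2\sigma L+\sigma(\xi_j-L)^+$, and so

$$E[G;\text{ select}]\le(1+2m\sigma L)a+\frac{m\sigma}{2D}.$$

Summing over options gives $V_M\le H(1+m^3\varepsilon(2L+3))\le H(1+1/m)$. □

**Remark 1.** If $U$ is inspected last in Instance A, then $f$ is expectation-monotonic. The expected value is then strictly increasing in the number of passes, except that zero passes and one pass tie after the final test, when they also give the same $f$. By Proposition 1 of Lim et al., a TP is then optimal, and it earns at least $(m-2)H$. Revealing one free attribute earlier can therefore reduce the best threshold payoff by an unbounded factor. □

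## 4. A Matching Batch Policy

We first consider a single option. Let $S_k=f(X_{\{1,\dots,k\}})$ for $k\ge1$, and let $S_0=0$. A stopping time $T\in\{0,\dots,K\}$ may also use randomness independent of $X$. For integers $m\ge5$, define

$$r_m=m+20\log_2m+26,\qquad \gamma_m=\begin{cases}0&\text{if }K\le m,\\ \exp(-\varphi^{m-3})&\text{if }K>m.\end{cases}$$

**Lemma 2.** *Let $f\ge 0$ be complement-free, let $X_1,\dots,X_K$ be independent, and suppose that $Ef(X)\le1$. Put $g(k)=E(S_k-1)^+$. Then, for every stopping time $T$ and every integer $m\ge5$,*

$$E(S_T-r_m)^+\le Eg(T)+\gamma_m .$$

**Proof.** See Appendix. □

**Proposition 3.** *Under the assumptions of Section 2.1, if $f$ is complement-free, $m\ge5$, and $\gamma_m\le H/N$, then $V^*\le(r_m+5)V_B$.*

**Proof.** Let $B$ be the supremum of batch payoffs when status quo rewards are set to zero. Then $V_B\ge\max\{B,\max_hv^h_{N+1}\}$. If $B=0$, then every $\mu_n$ is zero and the claim is immediate. Otherwise, put $u=B/H$ and define

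$$\delta_n(y)=\max_{0\le k\le K}\big\{E(M_{n,k}-y)^+-C_{n,k}\big\}\ge0 .$$

We first claim that

$$\sum_n\delta_n(u)\le B. \tag{4}$$

If not, continuity gives some $y>u$ with $\sum_n\delta_n(y)\ge Hy$. Consider the batch policy with price $y$ and depths attaining $\delta_n(y)$. Let $z$ be the probability that it makes $H$ selections. It earns $y$ per selection, plus $\delta_n(y)$ in expectation for each option that it reaches, and it reaches each option with probability at least $1-z$. Its payoff is at least $zHy+(1-z)Hy>B$, a contradiction.

Now fix any policy. Fewer than $H$ options have $\mu_n>u$, since selecting $H$ such options without inspection would earn more than $B$. A batch policy can select all of these options, so their means total at most $B$. They thus contribute at most $B$ to the fixed policy's payoff.

Consider an option with $\mu_n\le u$, and omit its subscript. Let $T$ be the number of its attributes that are inspected, and let $A$ be the event that it is selected. Because $f$ is complement-free,

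$$S_k\le M_k\le S_k+u .$$

The first inequality gives $E(S_k-u)^+\le C_k+\delta(u)$ for every $k$. Applying Lemma 2 to $f/u$, we obtain

$$E(S_T-r_mu)^+\le EC_T+\delta(u)+\gamma_mu .$$

The second inequality then bounds the option's contribution:

$$E[M_T;A]-EC_T\le(r_m+1)u\Pr[A]+\delta(u)+\gamma_mu .$$

By (4), these contributions total at most $(r_m+1)B+B+\gamma_mNu\le(r_m+3)B$. Adding the options with $\mu_n>u$ and the status quo reward gives

$$V^*\le(r_m+4)B+\max_hv^h_{N+1}\le(r_m+5)V_B .\qquad\square$$

**Proof of Proposition 1.** For the upper bound, take

$$m=\max\big\{5,\min\{K,\lceil\log_\varphi L\rceil+3\}\big\}.$$

Then $\gamma_m\le H/N$ and $m\le\Lambda+5$, so Proposition 3 gives the claim.

For the lower bound, let $\chi(x)=x-2\log_2(x+5)-8$, which is increasing on $[0,\infty)$. We may assume that $\chi(\Lambda)>1$, and hence that $L>4$. Put

$$x=\log_\varphi L,\qquad m_0=\Big\lfloor\log_\varphi\frac{L}{6\ln L}\Big\rfloor-1,\qquad m=\min\{K-1,m_0\}.$$

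Since $6\ln L\le3x$, we have $m_0-3\ge x-\log_\varphi(3x)-5\ge\chi(x)\ge\chi(\Lambda)$. Also, $K-4\ge\chi(\Lambda)$. Thus $m-3\ge\chi(\Lambda)$, and in particular $m\ge2$.

Condition (1) holds because $F_{m+2}\le\varphi^{m+1}$. Apply Proposition 2, placing free, identically zero attributes at the front of each instance to bring their number to $K$. □

**Remark 2.** The proof of Proposition 3 uses only that each $T$ is a stopping time when the other options are treated as independent randomness. The bound therefore also holds against a DM who can interleave inspections and recall earlier options. In addition, the coefficient of $m$ in $r_m$ cannot be lowered for the stated $\gamma_m$, since Proposition 3 would then contradict Proposition 2. □

## 5. Concluding Remarks

Threshold policies are optimal for additive values. Under the assumptions of Section 2.1, their worst-case loss is a factor of $(1+o(1))\Lambda$ for complement-free values as $\Lambda\to\infty$, and a factor of order $N/H$ for general monotone values with $K\ge3$. Adding further thresholds, or remembering earlier expected values, does not improve the leading term in the complement-free case.

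These are asymptotic statements. The examples in Section 3 require very large $N$, and we have not optimized the lower-order terms. Two questions remain open. First, our examples are not submodular, and we do not know whether threshold policies achieve a constant factor for monotone submodular values. Second, the upper bound assumes that selection without inspection is free, and we have not determined the ratio for arbitrary $c_{n,0}$.

## Appendix. Proof of Lemma 2

All intervals below are intervals of integers. For a nonempty interval $I$, put $Y_I=f(X_I)$. Put $Y_\emptyset=0$ and $Y_k=Y_{\{k\}}$. The variables $Y_I$ are monotone and subadditive in $I$, are independent for disjoint intervals, and have mean at most $1$. Define

$$\theta=1+\frac1m,\qquad p(k)=\Pr[S_k>\theta],\qquad Q=Ep(T),\qquad \lambda=\frac1{4m^2}.$$

The function $p$ is nondecreasing. The event $\{T\ge t\}$ is independent of $X_t,\dots,X_K$.

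**Step 1: Removing large single attributes.** Put $w_k=(Y_k-3)^+$ and $W(k)=\sum_{j\le k}Ew_j$. Let $\nu$ be the first index with $Y_\nu>3$. Conditioning on $\nu$ gives

$$W(k)\le E[\,Y_\nu-3+W(K);\ \nu\le k\,].$$

With $z=\Pr[\nu\le K]\le1/3$, the case $k=K$ yields $W(K)\le1-3z+zW(K)$. Hence $W(K)\le1$, and so

$$W(k)\le E[\,Y_\nu-2;\ \nu\le k\,]\le E(S_k-2)^+\le g(k)-p(k)/m .$$

Since $\{T\ge k\}$ is independent of $w_k$, it follows that

$$E\sum_{k\le T}w_k=EW(T)\le Eg(T)-Q/m. \tag{5}$$

Define $R_I=Y_I-\sum_{k\in I}w_k$. Then $R$ is subadditive over adjacent intervals, $R_I\le Y_I$, and $R_{\{k\}}\le3$.

Let $\tau$ be the first $k$ with $R_{[1,k]}>r_m$. On the event $\{\tau\le T\}$, we have $R_{[1,T]}\le r_m+3+Y_{[\tau+1,K]}$. The last term has conditional mean at most $1$ given the information at time $\tau$. Therefore $E(R_{[1,T]}-r_m)^+\le4\Pr[\tau\le T]$. Combining this with (5),

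$$E(S_T-r_m)^+\le Eg(T)-Q/m+4\Pr[\tau\le T].$$

Because $4m\lambda=1/m$, it remains to prove that

$$\Pr[\tau\le T]\le m\lambda Q+\gamma_m/4. \tag{6}$$

**Step 2: Fibonacci checkpoints.** Let $d_1=\dots=d_5=1$, and let $d_j=d_{j-1}+d_{j-2}$ for $j\ge6$. Thus $d_m=F_{m-3}$. Induction from the cases $j=5$ and $j=6$ gives

$$d_{j-1}+d_{j-3}+d_{j-5}+\cdots=d_j+1\qquad(j\ge5), \tag{7}$$

where the sum runs over positive indices.

Let $t_j$ be the first $k$ with $p(k)\ge\lambda^{d_j}$, or $K+1$ if there is none. Then $t_m\le\dots\le t_5=\dots=t_1$, and

$$p(t_j-1)<\lambda^{d_j},\qquad \lambda^{d_j}\Pr[T\ge t_j]\le Q. \tag{8}$$

We bound $R$ separately on the parts of $[1,T]$ that lie in $[t_1,K]$, in $[t_m,t_1-1]$, and in $[1,t_m-1]$.

**Step 3: The last part.** Cut $[t_1,K]$ into blocks from the left, ending a block as soon as its $Y$-value exceeds $2$. By Markov's inequality, each successive block is completed with conditional probability at most $1/2$. A completed block has $R\le2+3=5$. An unfinished block, or a proper initial segment of a block, has $R\le2$.

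Put $\ell=\lceil4+4\log_2m\rceil$, so that $2^{-\ell}\le\lambda^2$. By (8), the event that $T\ge t_1$ and at least $\ell$ blocks are completed has probability at most $\lambda Q$. Outside this event,

$$R_{[t_1,b]}\le5\ell-3\qquad\text{for all }b\le T. \tag{9}$$

**Step 4: Heavy attributes before $t_1$.** Call an index $k$ *heavy* if $Y_k>\theta$. For $k<t_1$, splitting by the first heavy index gives

$$p(k)\ge(1-\lambda)\sum_{j\le k}\Pr[Y_j>\theta].$$

Put $T'=\min\{T,t_1-1\}$. For any $k$, the probability of a heavy index in $[k+1,t_1-1]$ is at most $\lambda$. By independence, the probability that $[1,T']$ contains two heavy indices is at most

$$\lambda\sum_{k<t_1}\Pr[T\ge k]\Pr[Y_k>\theta]\le\frac{\lambda}{1-\lambda}\,Q\le2\lambda Q. \tag{10}$$

Suppose that $K\le m$. Outside the event in (10), splitting into singletons gives $R_{[1,b]}\le m\theta+2=m+3$ for all $b\le T'$. Together with (9), this gives $R_{[1,b]}\le m+5\ell\le r_m$ for all $b\le T$, except with probability at most $3\lambda Q$. This proves (6) when $K\le m$. Assume from now on that $K>m$.

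**Step 5: The middle part.** Call an interval a *piece* if it is a singleton or has $Y$-value at most $\theta$. Let $J[x,b]$ be the least number of pieces that partition $[x,b]$, with $J=0$ for an empty interval. This number is monotone under inclusion.

Let $\kappa(x)$ be the first $k\ge x$ with $Y_{[x,k]}>\theta$, or $\infty$ if there is none. If $J[x,b]\ge2$, then $\kappa(x)\le b$. The interval $[x,\kappa(x)-1]$ is empty or is a piece, and $\{\kappa(x)\}$ is a piece. Therefore

$$J[\kappa(x),b]\ge J[x,b]-1,\qquad J[\kappa(x)+1,b]\ge J[x,b]-2. \tag{11}$$

For each $j\in\{6,\dots,m\}$, define $\kappa_1=\kappa(t_j)$ and $\kappa_{i+1}=\kappa(\kappa_i+1)$, and let

$$\mathcal B_j=\{T\ge t_j\}\cap\{\kappa_i<t_{j+1-2i}\text{ for }1\le i\le\lfloor j/2\rfloor\}.$$

Each successive crossing uses fresh attributes. Given the past, the $i$th crossing occurs before $t_{j+1-2i}$ with probability at most $p(t_{j+1-2i}-1)$. Hence (7) and (8) give

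$$\Pr[\mathcal B_j]\le\lambda^{d_j+1}\Pr[T\ge t_j]\le\lambda Q. \tag{12}$$

We claim that if no $\mathcal B_j$ occurs, then $J[t_m,b]\le m-1$ for every $b\le T'$. Suppose that $J[t_m,b]\ge m$ for some such $b$, and take the least $j\ge1$ with $J[t_j,b]\ge j$. Since $b<t_1=t_5$, we have $j\ge6$. Also, $t_j\le b\le T$.

Repeated use of (11) gives $J[\kappa_i,b]\ge j+1-2i$ for $1\le i\le\lfloor j/2\rfloor$. If $\kappa_i\ge t_{j+1-2i}$ for some such $i$, then monotonicity gives $J[t_{j+1-2i},b]\ge j+1-2i$, contradicting the minimality of $j$. Thus $\mathcal B_j$ occurs, which proves the claim.

Outside the events in (10) and (12), the interval $[t_m,b]$ therefore splits into at most $m-1$ pieces. At most one of them is a heavy singleton, for which $R\le3$, and every other piece has $R\le\theta$. Hence

$$R_{[t_m,b]}\le(m-1)\theta+2\le m+2\qquad\text{for all }b\le T'. \tag{13}$$

**Step 6: The first part.** By (8), except with probability at most $\lambda^{d_m}$, we have $R_{[1,b]}\le\theta\le2$ for all $b<t_m$. Adding this bound to (9) and (13) gives

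$$R_{[1,b]}\le m+1+5\ell\le r_m\qquad\text{for all }b\le T .$$

The exceptional events have total probability at most $(m-2)\lambda Q+\lambda^{d_m}$. Finally, $m\ge5$ and $F_{m-3}\ge\varphi^{m-5}$ give

$$4\lambda^{d_m}\le m^{-2F_{m-3}}\le\exp(-3\varphi^{m-5})\le\exp(-\varphi^{m-3}).$$

This establishes (6) and completes the proof. □

## References

Bearden, J. N., T. Connolly. 2007. Multi-attribute sequential search. *Organizational Behavior and Human Decision Processes* **103** 147–158.

Bowers, R., E. Lindgren, B. Waggoner. 2025. Combinatorial Markov search. arXiv:2502.08976.

Chawla, S., D. Christou, A. Harlev, Z. Scully. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

Dwork, C., F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *Proc. Theory of Cryptography Conference*, 265–284.

Gupta, A., H. Jiang, Z. Scully, S. Singla. 2019. The Markovian price of information. *Proc. Integer Programming and Combinatorial Optimization*.

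Hoffmann-Jørgensen, J. 1974. Sums of independent Banach space valued random variables. *Studia Mathematica* **52** 159–186.

Klabjan, D., W. Olszewski, A. Wolinsky. 2014. Attributes. *Games and Economic Behavior* **88** 190–206.

Klass, M. J. 1988. A best possible improvement of Wald's equation. *Annals of Probability* **16** 840–853.

Kleinberg, R., S. M. Weinberg. 2012. Matroid prophet inequalities. *Proc. ACM Symposium on Theory of Computing*.

Lehmann, B., D. Lehmann, N. Nisan. 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* **55** 270–296.

Lim, C., J. N. Bearden, J. C. Smith. 2006. Sequential search with multiattribute options. *Decision Analysis* **3** 3–15. Working paper version, University of Arizona.

Lippman, S. A., K. F. McCardle. 1991. Uncertain search: A model of search among technologies of uncertain values. *Management Science* **37** 1474–1490.

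MacQueen, J. B. 1964. Optimal policies for a class of search and evaluation problems. *Management Science* **10** 746–759.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* **12** 1213–1216.

Vu, L., J. B. Choi, B. Ravindran, Z. Fu. 2026. The staged Pandora's box. arXiv:2611.02722.

Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* **47** 641–654.
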